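\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{lemma}{\sc Lemma}
\newtheorem{theorem}[lemma]{\sc Theorem}
\newtheorem{corollary}[lemma]{\sc Corollary}
\newtheorem{remark}{\sc Remark}
\newtheorem{example}{\sc Example}
\newtheorem{assumption}{\sc Assumption}
\newtheorem{definition}{\sc Definition}

\newcommand{\T}{\top}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LMI}{\mathrm{LMI}}
\newcommand{\FMI}{\mathrm{FMI}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}
\newenvironment{proof}{{\noindent \bf Proof:\ }}{\hfill $\square$\medskip}

\title{The Exact Worst-Case Cost of Limited Model Information for \\ Linear Systems with Stochastically-Varying Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the loss in linear quadratic performance when each controller of an interconnected discrete-time system sees the state but only its own subsystem's random parameters. The input matrix $B$ is block diagonal and the weights are normalized to $Q\geq I$ and $R=I$. For fully-actuated, independent subsystems with $Q=I$ and parameters independent in time, Farokhi and Johansson bounded the ratio of the optimal costs with limited and full model information by $1+1/\epsilon^2$, where $BB^\T\geq\epsilon^2I$. We find the exact worst-case ratio over all plants with prescribed lower and upper bounds on $BB^\T$ and on the full-information cost-to-go. It is always strictly smaller than $1+1/\epsilon^2$ when $\epsilon>0$. The result allows under-actuation, random input matrices, and any dependence across subsystems and time. When the ratio is finite, it is guaranteed by an explicit local controller that needs only the four bounds and no further statistics. With no assumption on the actuators, a full-information cost-to-go of at most $\kappa\|x\|^2$ with $\kappa<4$ implies stabilizability under limited model information, and the constant $4$ is best possible. For constant $B$, a stabilizable mean plant, and independent, identically distributed variations that enter in the range of $B$, we also give a sharp bound in terms of their variance. Two power networks illustrate the results.
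\end{abstract}

\section{Introduction}
\subsection{Motivation}
In a large interconnected plant, a parameter change is usually noticed first, and sometimes only, at the place where it occurs. A generator in a power network, for instance, can track the load attached to it, but it knows remote loads only through their statistics. Broadcasting every change to every controller is expensive. Before paying for such a broadcast, one would like to know how much it can reduce the closed-loop cost, and whether it is needed for stability.

Farokhi and Johansson~\cite{FJ} measure this benefit by the performance degradation ratio $r$, which compares the optimal cost under local model information with the optimal cost under global model information. Their bound on $r$ leaves several questions open. It does not apply to under-actuated systems, including their generator network. It requires the parameters to be independent across subsystems and time, whereas loads tend to be correlated in both. It also comes without a matching lower bound, and for their converter network it gives $r\leq2$ although the true value is about $1+10^{-6}$. These questions are the subject of this paper.

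\subsection{Related Studies}
Langbort and Delvenne~\cite{LD} proposed comparing designs based on local models with the centralized optimum through a worst-case cost ratio. For deterministic fully-actuated plants with $BB^\T\geq\epsilon^2I$, Farokhi, Langbort, and Johansson~\cite{FLJ} showed that the deadbeat design has ratio $1+1/\epsilon^2$, and that no static design using only local models does better when the plant graph has no sink. Constant parameters can also be learned by adaptive controllers~\cite{FJadapt}.

The closest work is~\cite{FJ}, which builds on De~Koning's theory of systems with white parameters~\cite{DK}. It derives the optimal controllers under both kinds of information and compares them in its Theorem~6. That theorem takes $Q=R=I$, a constant input matrix with square diagonal blocks whose singular values are at least $\epsilon>0$, and parameters that are independent across subsystems and time with constant first and second moments. Its conclusion is
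\begin{equation}\label{eq:old}
r\leq 1+1/\epsilon^2 .
\end{equation}
Controller synthesis with local parameter knowledge has been studied in other settings as well. Mishra, Langbort, and Dullerud~\cite{MLD} obtained team-optimal strategies, among others for Markov parameters shared with a one-step delay. Asghari, Ouyang, and Nayyar~\cite{AON} treated unreliable links, and Xiong, Ugrinovskii, and Petersen~\cite{XUP} gave sufficient conditions for stabilization with local modes. Those studies design controllers for a given plant. We are not aware of an earlier improvement of~\eqref{eq:old}.

Several known ideas enter our proofs. Certifying a suboptimal controller by a scaled value function is the principle of relaxed dynamic programming~\cite{LR}. Regularized one-step rules analyzed with a potential function are standard in smoothed online optimization and competitive control~\cite{GLSW,SLCYW}, where future costs or disturbances are unknown. Inequality~\eqref{eq:SM} below is a variant of the Shisha--Mond inequality~\cite{SM}. Finally, our unstabilizable plants diverge by the mechanism of the uncertainty threshold principle~\cite{AKG}.

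\subsection{Main Contribution}
We consider all plants for which $\epsilon^2I\leq B(k)B(k)^\T\leq\beta^2I$ and the optimal full-information cost-to-go lies between $\mu\|x\|^2$ and $\kappa\|x\|^2$. The values $\epsilon=0$ and $\beta=\infty$ are allowed, and no independence is assumed. Theorem~\ref{thm:exact} shows that, over this class,
$$
\sup r=1+(c-1)\Big(1-\frac1\kappa\Big),
$$
where $c\geq1$ solves the scalar equation
$$
\Big(1-\frac1c\Big)+\epsilon^2(c-1)\Big(\mu\kappa+\frac{1-1/c}{\beta^2}\Big)=\Big(\sqrt{\kappa+\beta^{-2}}-\sqrt{\mu+\beta^{-2}}\Big)^2,
$$
and $c=\infty$ if there is no solution. The upper bound is achieved by a damped deadbeat controller (Theorem~\ref{thm:upper}). The lower bound already holds for two independent scalar subsystems with white Gaussian parameters. Hence the formula is also exact under the independence assumptions of~\cite{FJ}, and removing those assumptions does not change the worst case.

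For $\epsilon>0$, the formula is strictly below~\eqref{eq:old}. If also $Q=I$ and the conditional second moment of the system matrix is bounded by a fixed $a^2$, the worst loss $r-1$ is asymptotic to $a^6/(4\epsilon^8)$ as $\epsilon\to\infty$, whereas~\eqref{eq:old} gives $1/\epsilon^2$ (Corollary~\ref{cor:full}). For $\epsilon=0$, $\beta=\infty$, and $\mu=1$, the formula gives a sharp threshold at $\kappa=4$ (Corollary~\ref{cor:four}).

Under-actuated plants beyond this threshold need further structure. Theorem~\ref{thm:matched} treats a constant $B$, a stabilizable mean plant, and independent and identically distributed (i.i.d.) variations in the range of $B$. It gives the sharp bound $r\leq1+\sigma^2/(\epsilon^2(1+\epsilon^2+\sigma^2))$, where $\sigma^2$ bounds the variance and $\epsilon$ is the smallest \emph{nonzero} singular value of $B$.

\subsection{Paper Outline}
Section~\ref{sec:model} describes the plants and the full-information benchmark. Section~\ref{sec:design} constructs the local controller. Section~\ref{sec:ratio} proves that its guarantee is optimal and derives the corollaries. Section~\ref{sec:matched} treats variations in the range of the input matrix, and Section~\ref{sec:con} concludes.

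\subsection{Notation}
Inequalities between symmetric matrices refer to the semidefinite order, and relations between random variables hold almost surely. We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the $i$th unit vector, and $B^\dagger$ for the pseudoinverse. For $P>0$, let $\mathbf{R}(A,P,B)=A^\T(P^{-1}+BB^\T)^{-1}A$. Completing the square gives
\begin{equation}\label{eq:phi}
\phi_{P,B}(\xi):=\min_v\big\{(\xi+Bv)^\T P(\xi+Bv)+\|v\|^2\big\}=\xi^\T(P^{-1}+BB^\T)^{-1}\xi,
\end{equation}
with minimizer $v=-(I+B^\T PB)^{-1}B^\T P\xi$. In particular, $\phi_{P,B}(Ax)=x^\T\mathbf{R}(A,P,B)x$, and $\mathbf{R}$ is nondecreasing in $P$.

\section{Interconnected Systems with Stochastically-Varying Parameters}\label{sec:model}
The plant consists of $N$ subsystems
\begin{equation}\label{eq:sys}
x_i(k+1)=\sum_{j=1}^N A_{ij}(k)x_j(k)+B_{ii}(k)u_i(k),\qquad x_i(k)\in\mathbb{R}^{n_i},\quad u_i(k)\in\mathbb{R}^{m_i}.
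\end{equation}
In stacked form, $x(k+1)=A(k)x(k)+B(k)u(k)$ with $B(k)=\diag(B_{11}(k),\dots,B_{NN}(k))$. The initial state $x_0$ is deterministic. Let $\{\F_k\}_{k\geq-1}$ be a filtration such that $\F_{-1}$ is trivial and $(A(k),B(k))$ is $\F_k$-measurable. For i.i.d.\ parameters we always use the filtration that they generate. The cost is
\begin{equation}\label{eq:cost}
J(x_0,u)=\E\bigg\{\sum_{k=0}^\infty x(k)^\T Qx(k)+\|u(k)\|^2\bigg\},\qquad Q\geq I.
\end{equation}
The constant matrix $Q$ need not be block diagonal. Any positive-definite state weight and block-diagonal positive-definite input weight can be brought to this form by a change of coordinates within each subsystem. By a plant we mean the system together with $Q$ and the filtration.

\begin{definition}\label{def:info}
A controller has full model information if $u(k)$ is $\F_k$-measurable for all $k$. It has limited model information if each $u_i(k)$ is a measurable function of $x(0),\dots,x(k)$ and of the current local parameters $A_{i1}(k),\dots,A_{iN}(k),B_{ii}(k)$. In both cases the design may use the entire probability law of the parameters.
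\end{definition}

The second class is the one optimized over in the proof of~\cite[Theorem~1]{FJ}, except that $B_{ii}(k)$ may now be random. Under either kind of controller, $x(k)$ is $\F_{k-1}$-measurable. Let $J^\FMI(x_0)$ and $J^\LMI(x_0)$ be the infima of~\eqref{eq:cost} over the two classes. The performance degradation ratio is
$$
r=\sup_{x_0\neq0}\frac{J^\LMI(x_0)}{J^\FMI(x_0)}.
$$
A controller is mean square stabilizing if $\E\{\|x(k)\|^2\}\to0$ for every $x_0$.

\begin{definition}\label{def:class}
Let $\epsilon\in[0,\infty)$ and $\beta\in(0,\infty]$ satisfy $\epsilon\leq\beta$, and let $1\leq\mu\leq\kappa<\infty$. The class $\mathcal{P}(\epsilon,\beta,\mu,\kappa)$ consists of the plants, of any size, such that for all $k\geq0$:
\begin{itemize}
\item[(a)] $\epsilon^2I\leq B(k)B(k)^\T\leq\beta^2I$, where the upper bound is void if $\beta=\infty$;
\item[(b)] there are $\F_{k-1}$-measurable symmetric matrices $P(k)$ with $\mu I\leq P(k)\leq\kappa I$ and
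\begin{equation}\label{eq:ric}
P(k)=Q+\E\{\mathbf{R}(A(k),P(k+1),B(k))\,|\,\F_{k-1}\}.
\end{equation}
\end{itemize}
\end{definition}

For $\epsilon=0$ and $\beta=\infty$, condition~(a) imposes nothing. The lower bound in~(b) is automatic for $\mu=1$. The next lemma identifies $P(k)$ as the full-information cost-to-go and shows how to obtain $\mu$ and $\kappa$ without solving~\eqref{eq:ric}.

\begin{lemma}\label{lem:fmi}
(i) If~(b) holds, then $J^\FMI(x_0)=x_0^\T P(0)x_0$.

(ii) If $Q=I$, condition~(a) holds, and
\begin{equation}\label{eq:moments}
(\mu-1)(\mu^{-1}+\beta^2)I\leq\E\{A(k)^\T A(k)\,|\,\F_{k-1}\}\leq(\kappa-1)(\kappa^{-1}+\epsilon^2)I
\end{equation}
for all $k$, then~(b) holds. The left-hand side is read as zero when $\mu=1$.
\end{lemma}

\begin{proof}
(i) By~\eqref{eq:phi} and~\eqref{eq:ric}, every controller with full model information satisfies
$$
\E\{x(k)^\T Qx(k)+\|u(k)\|^2+x(k+1)^\T P(k+1)x(k+1)\,|\,\F_{k-1}\}\geq x(k)^\T P(k)x(k),
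$$
with equality if $u(k)$ is the minimizer in~\eqref{eq:phi}. Summing the equalities shows that this choice costs at most $x_0^\T P(0)x_0$. For any controller of finite cost, $\E\{x(k)^\T P(k)x(k)\}\leq\kappa\E\{\|x(k)\|^2\}\to0$. Summing the inequalities then gives $J\geq x_0^\T P(0)x_0$.

(ii) Set $P_0(k)=\mu I$ and $P_{j+1}(k)=I+\E\{\mathbf{R}(A(k),P_j(k+1),B(k))\,|\,\F_{k-1}\}$. If $\mu I\leq X\leq\kappa I$, then
$(\kappa^{-1}+\epsilon^2)I\leq X^{-1}+B(k)B(k)^\T\leq(\mu^{-1}+\beta^2)I$.
By~\eqref{eq:moments} and induction, $\mu I\leq P_j(k)\leq\kappa I$ for all $j,k$. In particular, $P_1(k)\geq P_0(k)$, so monotonicity of $\mathbf{R}$ makes $P_j(k)$ nondecreasing in $j$. The limits satisfy~\eqref{eq:ric} by monotone convergence.
\end{proof}

\begin{remark}
Every plant covered by~\eqref{eq:old} belongs to $\mathcal{P}(\epsilon,\infty,1,1+a^2/\epsilon^2)$, where $a^2$ is the largest eigenvalue of $\E\{A(k)^\T A(k)\}$. For such a plant, $P(k)$ is the constant matrix $P^\FMI$ of~\cite{FJ}, and the best $\mu$ and $\kappa$ are its extreme eigenvalues. For a Markov jump system, \eqref{eq:ric} is a form of the usual coupled Riccati equations.
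\end{remark}

\begin{example}\label{ex:dc}
The converter network in~\cite[Example~2]{FJ} has $Q=B=I$ and
$$
A(k)=\begin{bmatrix}-0.1635-0.2075\,\alpha_1(k)&0.7486\\0.7486&-0.1897-0.0877\,\alpha_2(k)\end{bmatrix}.
$$
The load deviations $(\alpha_1(k),\alpha_2(k))$ are i.i.d.\ in time with zero means and variances $0.1$ and $0.3$. Here we allow any correlation between the two loads. The eigenvalues of the symmetric matrix $\E\{A(k)\}$ are approximately $0.5721$ and $-0.9253$, and the loads add at most $0.0044\,I$ to $\E\{A(k)^\T A(k)\}$. Thus $0.32\,I\leq\E\{A(k)^\T A(k)\}\leq0.87\,I$, and Lemma~\ref{lem:fmi} places the plant in $\mathcal{P}(1,1,1.17,1.53)$. \hfill$\triangleright$
\end{example}

\section{Control Design with Limited Model Information}\label{sec:design}
Fix $\epsilon,\beta,\mu,\kappa$ as in Definition~\ref{def:class}. Put $h=\beta^{-2}$, so that $h=0$ if $\beta=\infty$, and define
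$$
s=\sqrt{(\kappa+h)(\mu+h)},\qquad \tau=s-h>0,\qquad \omega=\big(\sqrt{\kappa+h}-\sqrt{\mu+h}\big)^2 .
$$
Expanding the squares gives
\begin{equation}\label{eq:id}
\omega=\mu+\kappa-2\tau,\qquad \tau^2=\mu\kappa+h\omega .
\end{equation}
Consider the following equation in $c\geq1$:
\begin{equation}\label{eq:c}
\delta+(c-1)\epsilon^2(\mu\kappa+h\delta)=\omega,\qquad\text{where }\delta=1-1/c .
\end{equation}
Its left-hand side is continuous, strictly increasing, and zero at $c=1$. As $c\to\infty$, it tends to infinity if $\epsilon>0$ and to one if $\epsilon=0$. So~\eqref{eq:c} has a unique root $c$ unless $\epsilon=0$ and $\omega\geq1$, in which case we set $c=\infty$. After multiplication by $c$, the equation has degree at most two. In particular,
\begin{equation}\label{eq:special}
c=\frac{1}{1-\omega}\quad\text{if }\epsilon=0,\ \omega<1,\qquad\qquad c=1+\frac{\omega}{1+\mu\kappa\epsilon^2}\quad\text{if }\beta=\epsilon .
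\end{equation}
We define
\begin{equation}\label{eq:rstar}
r^*=r^*(\epsilon,\beta,\mu,\kappa)=1+(c-1)(1-1/\kappa),
\end{equation}
which is infinite when $c=\infty$. For $c<\infty$, let
$$
\Gamma(B)=-c\tau B^\T(I+\gamma BB^\T)^{-1},\qquad \gamma=c\tau+(c-1)h .
$$
The optimal one-step input in~\eqref{eq:phi} depends on $P$, which couples the subsystems. The gain $\Gamma(B)$ does not, and it is block diagonal whenever $B$ is. The next lemma shows that this one gain is good for every $P$ between $\mu I$ and $\kappa I$.

\begin{lemma}\label{lem:step}
Let $c<\infty$, $\epsilon^2I\leq BB^\T\leq\beta^2I$, and $\mu I\leq P\leq\kappa I$. For any vector $\xi$, put $u=\Gamma(B)\xi$ and $y=\xi+Bu$. Then
\begin{equation}\label{eq:step}
y^\T\big(I+c(P-I)\big)y+\|u\|^2\leq c\,\phi_{P,B}(\xi).
\end{equation}
\end{lemma}

\begin{proof}
Take an arbitrary competing input $v$, and put $w=\xi+Bv$ and $d=w-y=B(v-u)$. We first eliminate $P$ from the comparison and then maximize over $v$.

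Let $W=P-\mu I$, $\lambda_+=\sqrt{\kappa+h}$, and $\lambda_-=\sqrt{\mu+h}$. Since $\lambda_+^2-\lambda_-^2=\kappa-\mu$, we have
\begin{align*}
(\kappa-\mu)(y^\T Wy-w^\T Ww)={}&(\lambda_+y-\lambda_-w)^\T W(\lambda_+y-\lambda_-w)\\&-(\lambda_-y-\lambda_+w)^\T W(\lambda_-y-\lambda_+w).
\end{align*}
As $0\leq W\leq(\kappa-\mu)I$, it follows that $y^\T Wy-w^\T Ww\leq\|\lambda_+y-\lambda_-w\|^2$. This also holds for $\kappa=\mu$, because then $W=0$. Adding $\mu(\|y\|^2-\|w\|^2)$ and using~\eqref{eq:id} yields
\begin{equation}\label{eq:SM}
\begin{split}
y^\T Py-w^\T Pw&\leq(\mu+\kappa+h)\|y\|^2-2s\,y^\T w+h\|w\|^2\\
&=\omega\|y\|^2-2\tau y^\T d+h\|d\|^2 .
\end{split}
\end{equation}
Since $I+c(P-I)=c(P-\delta I)$, we get
$$
\frac1c\Big[y^\T\big(I+c(P-I)\big)y+\|u\|^2\Big]-\big[w^\T Pw+\|v\|^2\big]\leq\Phi(v),
$$
where
$$
\Phi(v)=(\omega-\delta)\|y\|^2-2\tau y^\T d+h\|d\|^2+\|u\|^2/c-\|v\|^2 .
$$
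It remains to prove that $\Phi(v)\leq0$ for all $v$.

The function $\Phi$ is concave because $hB^\T B\leq I$. Its gradient is $2B^\T(hd-\tau y)-2v$. Write $G=BB^\T$ and $z=(I+\gamma G)^{-1}\xi$, so that
$$
u=-c\tau B^\T z,\qquad y=(I+(c-1)hG)z .
$$
At $v^\circ=-\tau B^\T z$ we have $d=(c-1)\tau Gz$, and therefore $hd+\tau z=\tau y$. So the gradient vanishes at $v^\circ$, which is thus a global maximizer. Moreover, $\|u\|^2/c-\|v^\circ\|^2=(c-1)\tau^2z^\T Gz=\tau z^\T d$. Consequently,
\begin{align*}
\Phi(v^\circ)&=(\omega-\delta)\|y\|^2-\tau y^\T d\\
&=y^\T\big[(\omega-\delta)(I+(c-1)hG)-(c-1)\tau^2G\big]z\\
&=y^\T\big[(\omega-\delta)I-(c-1)(\mu\kappa+h\delta)G\big]z\\
&=-(c-1)(\mu\kappa+h\delta)\,z^\T(I+(c-1)hG)(G-\epsilon^2I)z,
\end{align*}
where the third equality uses~\eqref{eq:id} and the fourth uses~\eqref{eq:c}. The two matrices in the last line commute and are positive semidefinite. Hence $\Phi(v^\circ)\leq0$.
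\end{proof}

Lemma~\ref{lem:step} holds for each realization of the parameters. For this reason the following theorem needs no independence.

\begin{theorem}\label{thm:upper}
Suppose $c<\infty$. For every plant in $\mathcal{P}(\epsilon,\beta,\mu,\kappa)$, the controller
\begin{equation}\label{eq:law}
u_i(k)=-c\tau B_{ii}(k)^\T\big(I+\gamma B_{ii}(k)B_{ii}(k)^\T\big)^{-1}\sum_{j=1}^NA_{ij}(k)x_j(k)
\end{equation}
has limited model information, makes $\E\{\|x(k)\|^2\}$ decay exponentially, and satisfies
\begin{equation}\label{eq:guarantee}
J(x_0,u)\leq\|x_0\|^2+c\big(J^\FMI(x_0)-\|x_0\|^2\big)\leq r^*J^\FMI(x_0).
\end{equation}
\end{theorem}

\begin{proof}
The law~\eqref{eq:law} is of the form required in Definition~\ref{def:info}. Since $B(k)$ is block diagonal, it can be written as $u(k)=\Gamma(B(k))A(k)x(k)$. Define $V(k)=x(k)^\T(I+c(P(k)-I))x(k)$. Lemma~\ref{lem:step}, with $P=P(k+1)$ and $\xi=A(k)x(k)$, gives
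$$
V(k+1)+\|u(k)\|^2\leq c\,x(k)^\T\mathbf{R}(A(k),P(k+1),B(k))x(k).
$$
Taking conditional expectations and using~\eqref{eq:ric} and $(c-1)(Q-I)\geq0$, we obtain
\begin{equation}\label{eq:diss}
\E\{x(k)^\T Qx(k)+\|u(k)\|^2+V(k+1)\,|\,\F_{k-1}\}\leq x(k)^\T\big(Q+c(P(k)-Q)\big)x(k)\leq V(k).
\end{equation}
As $V\geq0$, summation gives $J(x_0,u)\leq V(0)$. By Lemma~\ref{lem:fmi}, this is the first inequality in~\eqref{eq:guarantee}. The second follows from $\|x_0\|^2\geq J^\FMI(x_0)/\kappa$. Finally, $\|x(k)\|^2\leq V(k)\leq c\kappa\|x(k)\|^2$, so~\eqref{eq:diss} implies $\E\{V(k+1)\}\leq(1-1/(c\kappa))\E\{V(k)\}$.
\end{proof}

\begin{remark}
The only global data in~\eqref{eq:law} are the four numbers $\epsilon,\beta,\mu,\kappa$. Controller~$i$ needs $x_j(k)$ only if $A_{ij}(k)\neq0$, so the feedback is as sparse as the plant.
\end{remark}

\begin{remark}
The bound~\eqref{eq:guarantee} also holds on a finite horizon $T$ with a terminal weight $Q_T\geq I$. Solve~\eqref{eq:ric} backward from $P(T)=Q_T$, and require $\mu I\leq P(k)\leq\kappa I$ for $0\leq k\leq T$. Then sum~\eqref{eq:diss} up to $T-1$ and use $V(T)\geq x(T)^\T Q_Tx(T)$.
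\end{remark}

\setcounter{example}{0}
\begin{example}[Cont'd]
For the class $\mathcal{P}(1,1,1.17,1.53)$, we have $\omega=(\sqrt{2.53}-\sqrt{2.17})^2<0.0139$, and~\eqref{eq:special} gives $c<1.005$. Therefore $r<1.002$, however the two loads are correlated. For independent loads, \eqref{eq:old} gives $r\leq2$, and the value computed in~\cite{FJ} is about $1+1.3\times10^{-6}$. \hfill$\triangleright$
\end{example}

\section{Worst-Case Performance Degradation}\label{sec:ratio}
A designer who knows the law of the parameters, and may use nonlinear feedback, has far more freedom than~\eqref{eq:law} exploits. We now show that this freedom does not improve the worst case.

\begin{theorem}\label{thm:exact}
For all $\epsilon,\beta,\mu,\kappa$ as in Definition~\ref{def:class}, the supremum of $r$ over $\mathcal{P}(\epsilon,\beta,\mu,\kappa)$ equals $r^*(\epsilon,\beta,\mu,\kappa)$. If $\beta<\infty$, it is attained by a plant with $Q=I$, constant $B$, and two scalar subsystems, of which the first has i.i.d.\ Gaussian parameters and the second is deterministic. If in addition $c=\infty$, no controller with limited model information mean square stabilizes this plant.
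\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper} gives $r\leq r^*$. For the converse, we (\textit{a}) construct the plant for $\beta<\infty$, (\textit{b}) analyze it for $c<\infty$, (\textit{c}) analyze it for $c=\infty$, and (\textit{d}) pass to $\beta=\infty$.

(\textit{a}) If $c<\infty$, let $\delta=1-1/c$ and $\theta=(c-1)\epsilon^2$. If $c=\infty$, let $\delta=\omega$ and $\theta=0$. In both cases $\delta,\theta\geq0$ and $\delta+\theta(\mu\kappa+h\delta)=\omega$. Define
$$
\nu=\frac{\tau}{1+h\theta},\qquad p=\delta+\nu .
$$
By~\eqref{eq:id}, $(1+h\theta)(\mu\kappa+h\delta)=\mu\kappa+h\omega=\tau^2$. Hence $\mu\kappa+h\delta=\tau\nu$ and $\omega-\delta=\theta\tau\nu$. Using also $\tau-\nu=h\theta\nu$ and $s=\tau+h$, we get
\begin{equation}\label{eq:p}
\mu\kappa+hp=s\nu,\qquad \mu+\kappa+h-p=(\omega-\delta)+s+(\tau-\nu)=s(1+\theta\nu).
\end{equation}
It follows that
$$
(p-\mu)(\kappa-p)=p(\mu+\kappa+h-p)-(\mu\kappa+hp)=s(\delta+\theta\nu p)\geq0 .
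$$
We may therefore set $q=\sqrt{(p-\mu)(\kappa-p)}$ and
$$
P=\begin{bmatrix}p&q\\q&\mu+\kappa-p\end{bmatrix},\qquad B=\begin{bmatrix}\epsilon&0\\0&\beta\end{bmatrix}.
$$
The matrix $P$ has trace $\mu+\kappa$ and determinant $\mu\kappa$, so its eigenvalues are $\mu$ and $\kappa$.

Next we compute $\varphi=\phi_{P,B}(e_1)$. With $w=e_1+Bv$, the objective in~\eqref{eq:phi} is $w^\T Pw+hw_2^2+v_1^2$. Minimizing over $w_2$ leaves $v_1^2$ plus $w_1^2$ times
$$
p-\frac{q^2}{\mu+\kappa+h-p}=\frac{\mu\kappa+hp}{\mu+\kappa+h-p}=\frac{1}{\nu^{-1}+\theta},
$$
by~\eqref{eq:p}. Minimizing over $v_1$, with $w_1=1+\epsilon v_1$, then gives
\begin{equation}\label{eq:varphi}
\varphi=(\nu^{-1}+\theta+\epsilon^2)^{-1}.
\end{equation}
Let $g(k)\in\mathbb{R}^2$ be i.i.d.\ zero-mean Gaussian vectors with covariance $\Sigma=(P-I)/\varphi\geq0$. Take $Q=I$ and $A(k)=e_1g(k)^\T$, that is,
\begin{equation}\label{eq:worst}
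x_1(k+1)=g(k)^\T x(k)+\epsilon u_1(k),\qquad x_2(k+1)=\beta u_2(k).
\end{equation}
Then $\E\{\mathbf{R}(A(k),P,B)\}=\varphi\Sigma=P-I$. So $P(k)=P$ solves~\eqref{eq:ric}, the plant lies in $\mathcal{P}(\epsilon,\beta,\mu,\kappa)$, and $J^\FMI(x_0)=x_0^\T Px_0$. The second subsystem has no random parameters. Under limited model information, $u_2(k)$ and $x_2(k+1)$ are therefore $\F_{k-1}$-measurable.

(\textit{b}) Let $c<\infty$ and $S=I+c(P-I)$. The upper-left entry of $S$ is $c(p-\delta)=c\nu$, and~\eqref{eq:varphi} gives $((c\nu)^{-1}+\epsilon^2)^{-1}=c\varphi$. Consider any controller with limited model information and finite cost, and put $\tilde u_1(k)=u_1(k)-\E\{u_1(k)\,|\,\F_{k-1}\}$. Then
$$
x(k+1)-\E\{x(k+1)\,|\,\F_{k-1}\}=\big(g(k)^\T x(k)+\epsilon\tilde u_1(k)\big)e_1 .
$$
We discard the nonnegative contributions of the conditional means and apply the scalar case of~\eqref{eq:phi}:
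\begin{align*}
\E\{x(k+1)^\T Sx(k+1)+\|u(k)\|^2\,|\,\F_{k-1}\}
&\geq\E\big\{c\nu\big(g(k)^\T x(k)+\epsilon\tilde u_1(k)\big)^2+\tilde u_1(k)^2\,\big|\,\F_{k-1}\big\}\\
&\geq c\varphi\,x(k)^\T\Sigma x(k)\\
&=x(k)^\T Sx(k)-\|x(k)\|^2 .
\end{align*}
Finite cost implies $\E\{x(k)^\T Sx(k)\}\to0$, so summation yields $J^\LMI(x_0)\geq x_0^\T Sx_0$. Choosing $x_0$ as an eigenvector of $P$ for the eigenvalue $\kappa$ gives $r\geq(1+c(\kappa-1))/\kappa=r^*$.

(\textit{c}) Let $c=\infty$. Then $\epsilon=0$, $\omega\geq1$, and $\varphi=\nu=\tau$. Hence $\Sigma_{11}=(\omega+\tau-1)/\tau\geq1$. Let $k\geq1$ and condition on $\F_{k-2}$. Then $x_2(k)$ is fixed, and $x_1(k)=g(k-1)^\T x(k-1)$ is a zero-mean Gaussian variable. Thus, with expectations in $[0,\infty]$,
$$
\E\{x_1(k+1)^2\}=\E\{x(k)^\T\Sigma x(k)\}=\E\{\Sigma_{11}x_1(k)^2+\Sigma_{22}x_2(k)^2\}\geq\E\{x_1(k)^2\}.
$$
For $x_0=e_1$ we have $\E\{x_1(1)^2\}=\Sigma_{11}\geq1$. So $\E\{x_1(k)^2\}\geq1$ for all $k$ under every controller with limited model information. No such controller is stabilizing, and $r=\infty$.

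(\textit{d}) Let $\beta=\infty$. If $c=1$, the class is nonempty by~(\textit{a}) and all its plants have $r=1$. Otherwise take any $c'\in[1,c)$. At $c'$ and $h=0$, the left-hand side of~\eqref{eq:c} is strictly smaller than the right-hand side. By continuity, the same is true for small $h>0$. So for a sufficiently large finite $\beta'$, the constant associated with $(\epsilon,\beta',\mu,\kappa)$ exceeds $c'$. The corresponding plant~\eqref{eq:worst} lies in $\mathcal{P}(\epsilon,\infty,\mu,\kappa)$ and has $r\geq1+(c'-1)(1-1/\kappa)$. Letting $c'$ increase to $c$ completes the proof.
\end{proof}

\begin{remark}
The lower bound uses only that $u_2(k)$ is $\F_{k-1}$-measurable and $u_1(k)$ is $\F_k$-measurable. The worst case is therefore the same if the controllers remember past parameters, or even if all parameters are broadcast with a one-step delay.
\end{remark}

We first specialize the theorem to fully-actuated systems.

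\begin{corollary}\label{cor:full}
Let $\epsilon>0$.

(i) Every plant in $\mathcal{P}(\epsilon,\beta,\mu,\kappa)$ satisfies
\begin{equation}\label{eq:simple}
r\leq r^*\leq1+\frac1{\epsilon^2}\Big(1-\frac1\kappa\Big)\Big(\frac1{\sqrt\mu}-\frac1{\sqrt\kappa}\Big)^2<1+\frac1{\epsilon^2}.
\end{equation}
Moreover, $r^*(\epsilon,\epsilon,1,\kappa)\to1+1/\epsilon^2$ as $\kappa\to\infty$.

(ii) Fix $a>0$. Over the plants with $Q=I$, $B(k)B(k)^\T\geq\epsilon^2I$, and $\E\{A(k)^\T A(k)\,|\,\F_{k-1}\}\leq a^2I$ for all $k$, the supremum of $r-1$ is at most $a^6/(4\epsilon^8)$. It is asymptotic to this value as $\epsilon\to\infty$.
\end{corollary}

\begin{proof}
(i) Equation~\eqref{eq:c} gives $(c-1)\epsilon^2\mu\kappa\leq\omega\leq(\sqrt\kappa-\sqrt\mu)^2$, which proves~\eqref{eq:simple}. The limit follows from~\eqref{eq:special}, because $\omega/\kappa\to1$.

(ii) By Lemma~\ref{lem:fmi}, these plants lie in $\mathcal{P}(\epsilon,\infty,1,\kappa)$ with $\kappa=1+a^2/\epsilon^2$. Inserting $1-1/\kappa\leq\kappa-1$ and $1-1/\sqrt\kappa\leq(\kappa-1)/2$ into~\eqref{eq:simple} gives the upper bound. For the lower bound, take the plant~\eqref{eq:worst} with $\beta=\epsilon$, $\mu=1$, and $\kappa=1+a^2/(1+\epsilon^2)$. Since $P\geq I$, we have $\varphi\geq1/(1+\epsilon^2)$, and so $\E\{A(k)^\T A(k)\}=\Sigma\leq a^2I$. By~\eqref{eq:special}, this plant has $r-1=(1-1/\kappa)\,\omega/(1+\kappa\epsilon^2)$. As $\epsilon\to\infty$, we have $h\to0$, $\kappa-1\sim a^2/\epsilon^2$, and $\omega\sim(\kappa-1)^2/4$. Hence $r-1\sim a^6/(4\epsilon^8)$.
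\end{proof}

Thus~\eqref{eq:old} is the best bound that depends on $\epsilon$ alone, but it can be approached only by plants whose full-information cost tends to infinity. At the other extreme, we can remove all assumptions on the actuators.

\begin{corollary}\label{cor:four}
If $\kappa<4$, every plant in $\mathcal{P}(0,\infty,1,\kappa)$ is mean square stabilized by
$$
u_i(k)=-B_{ii}(k)^\T\big((2-\sqrt\kappa)I+B_{ii}(k)B_{ii}(k)^\T\big)^{-1}\sum_{j=1}^NA_{ij}(k)x_j(k),
$$
and the supremum of $r$ over this class is
$$
1+\frac{(\kappa-1)(\sqrt\kappa-1)^2}{\kappa^{3/2}(2-\sqrt\kappa)} .
$$
If $\kappa\geq4$, the supremum is infinite. If $\kappa>4$, the class contains a plant that no controller with limited model information mean square stabilizes.
\end{corollary}

\begin{proof}
Here $h=0$, $\tau=\sqrt\kappa$, and $\omega=(\sqrt\kappa-1)^2$, so $\omega<1$ exactly when $\kappa<4$. In that case $c=1/(\sqrt\kappa(2-\sqrt\kappa))$ and $\gamma=c\tau=1/(2-\sqrt\kappa)$. Theorems~\ref{thm:upper} and~\ref{thm:exact} give all claims but the last. If $\kappa>4$, then $\sqrt{\kappa+\beta^{-2}}-\sqrt{1+\beta^{-2}}\geq1$ for a sufficiently large finite $\beta$. Theorem~\ref{thm:exact} then provides the required plant in the subclass $\mathcal{P}(0,\beta,1,\kappa)$.
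\end{proof}

\section{Performance Degradation under Matched Parameter Variations}\label{sec:matched}
Corollary~\ref{cor:four} rules out a general bound for under-actuated plants with a large cost-to-go. In many such plants, however, the random parameters act through the same channels as the inputs. Write $\bar A=\E\{A(k)\}$ and $\tilde A(k)=A(k)-\bar A$.

\begin{assumption}\label{as:matched}
The matrices $A(k)$ are i.i.d.\ in time, with $\E\{\tilde A(k)^\T\tilde A(k)\}\leq\sigma^2I$. The input matrix is a constant $B\neq0$, the pair $(\bar A,B)$ is stabilizable, and the columns of $\tilde A(k)$ lie in the range of $B$.
\end{assumption}

Different subsystems may be dependent. If $\bar A+BK$ is Schur stable, the controller $u(k)=(K-B^\dagger\tilde A(k))x(k)$ has finite cost. The iterates $X_0=Q$, $X_{j+1}=Q+\E\{\mathbf{R}(A(k),X_j,B)\}$ are the optimal finite-horizon cost matrices, so they are nondecreasing and bounded. Their limit $P\geq Q$ is a constant solution of~\eqref{eq:ric}, and $J^\FMI(x_0)=x_0^\T Px_0$ by Lemma~\ref{lem:fmi}. Let $U$ be a block-diagonal matrix whose columns form an orthonormal basis of the range of $B$.

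\begin{theorem}\label{thm:matched}
Suppose Assumption~\ref{as:matched} holds. Let $\epsilon$ and $\beta$ be the smallest and largest nonzero singular values of $B$, let $\mu$ and $\kappa$ be the extreme eigenvalues of $U^\T PU$, and let $c$ solve~\eqref{eq:c}. Then
$$
r\leq\min\{c,\rho\}<1+\frac1{\epsilon^2},\qquad\text{where}\quad\rho=1+\frac{\sigma^2}{\epsilon^2(1+\epsilon^2+\sigma^2)} .
$$
For each $\epsilon>0$ and $\sigma\geq0$, the supremum of $r$ over all such plants equals $\rho$, even if one requires independent scalar subsystems, $Q=I$, and $B=\epsilon I$.
\end{theorem}

\begin{proof}
Fix $k$, and abbreviate $x=x(k)$, $\zeta=\tilde A(k)x$, and $\E_k=\E\{\,\cdot\,|\,\F_{k-1}\}$. Since $\E_k\zeta=0$, equation~\eqref{eq:ric} reads
\begin{equation}\label{eq:split}
x^\T Px=x^\T Qx+\phi_{P,B}(\bar Ax)+\E_k\phi_{P,B}(\zeta).
\end{equation}
Let $\bar K=-(I+B^\T PB)^{-1}B^\T P\bar A$. For a constant block-diagonal matrix $D$, the controller $u(k)=\bar Kx+D\zeta$ has limited model information. Let $\lambda\geq1$ and $0\leq S\leq\lambda P$. Terms linear in $\zeta$ have zero conditional mean, and $\bar Kx$ is the minimizer in $\phi_{P,B}(\bar Ax)$. Therefore,
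\begin{equation}\label{eq:D}
\begin{split}
\E_k\{x(k+1)^\T Sx(k+1)+\|u(k)\|^2\}\leq{}&\lambda\phi_{P,B}(\bar Ax)\\
&+\E_k\{(\zeta+BD\zeta)^\T S(\zeta+BD\zeta)+\|D\zeta\|^2\}.
\end{split}
\end{equation}
We make two choices of $(D,S,\lambda)$ for which the right-hand side is at most $x^\T(S-Q)x$. Summation, as in Theorem~\ref{thm:upper}, then gives $J^\LMI(x_0)\leq x_0^\T Sx_0$ and hence $r\leq\lambda$.

For the first choice, put $\hat B=U^\T B$ and $\hat P=U^\T PU$. Then $\hat B$ is block diagonal, $B=U\hat B$, and $\epsilon^2I\leq\hat B\hat B^\T\leq\beta^2I$. As $\zeta=UU^\T\zeta$, we have $\phi_{\hat P,\hat B}(U^\T\zeta)=\phi_{P,B}(\zeta)$. Take $D=\Gamma(\hat B)U^\T$, $S=I+c(P-I)$, and $\lambda=c$. Lemma~\ref{lem:step}, applied to $\hat B$, $\hat P$, and $U^\T\zeta$, bounds the last expectation in~\eqref{eq:D} by $c\,\E_k\phi_{P,B}(\zeta)$. By~\eqref{eq:split}, the right-hand side of~\eqref{eq:D} is at most $c\,x^\T(P-Q)x\leq x^\T(S-Q)x$.

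For the second choice, take $D=-B^\dagger$, $S=\rho P$, and $\lambda=\rho$. Now $\zeta+BD\zeta=0$, and the last expectation in~\eqref{eq:D} is
$$
\eta:=\E_k\|B^\dagger\zeta\|^2\leq(\sigma^2/\epsilon^2)\,x^\T Qx .
$$
From $P\geq I$ and the singular value decomposition of $B$,
$$
\phi_{P,B}(\zeta)\geq\zeta^\T(I+BB^\T)^{-1}\zeta\geq\frac{\epsilon^2}{1+\epsilon^2}\|B^\dagger\zeta\|^2 .
$$
The function $t\mapsto(1+t)/(1+t\epsilon^2/(1+\epsilon^2))$ is increasing and equals $\rho$ at $t=\sigma^2/\epsilon^2$. Thus $x^\T Qx+\eta\leq\rho\,(x^\T Qx+\E_k\phi_{P,B}(\zeta))$. By~\eqref{eq:split}, the right-hand side of~\eqref{eq:D} is at most $x^\T(\rho P-Q)x$. This proves the upper bounds.

To prove sharpness, take four scalar subsystems with $Q=I$, $B=\epsilon I$, $x_0=e_3$, and
$$
A(k)=\sigma\alpha(k)e_1e_3^\T+e_4(Le_1+L^2e_2)^\T,
$$
where the $\alpha(k)$ are i.i.d.\ standard Gaussian and $L>0$. Assumption~\ref{as:matched} holds. With full model information, choose
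$$
u_1(0)=-\frac{\epsilon\sigma\alpha(0)}{1+\epsilon^2},\qquad u_2(0)=-\frac{\sigma\alpha(0)}{\epsilon L(1+\epsilon^2)},
$$
and set all other inputs to zero. Then $x_2(1)=-x_1(1)/L$ and $x(2)=0$, so
$$
J^\FMI(e_3)\leq1+\sigma^2/(1+\epsilon^2)+O(L^{-2}).
$$
With limited model information, $x_2(1)$ is deterministic. By~\eqref{eq:phi}, $x_4(2)^2+u_4(1)^2\geq\ell\,(x_1(1)+Lx_2(1))^2$, where $\ell=L^2/(1+\epsilon^2)$. Every such controller of finite cost therefore satisfies
$$
J(e_3,u)\geq1+\var(u_1(0))+\ell\var\big(\sigma\alpha(0)+\epsilon u_1(0)\big)\geq1+\frac{\sigma^2}{\ell^{-1}+\epsilon^2},
$$
where the last step applies~\eqref{eq:phi} to the centered variables. As $L\to\infty$, the quotient of the two bounds tends to $(1+\sigma^2/\epsilon^2)/(1+\sigma^2/(1+\epsilon^2))=\rho$.
\end{proof}

\setcounter{example}{1}
\begin{example}
The generator network in~\cite[Example~1]{FJ} has four states and two inputs, so~\eqref{eq:old} does not apply to it. There, $Q=I$, $B=[e_2\;\;e_4]$, the pair $(\bar A,B)$ is controllable, and
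$$
\tilde A(k)=-6.9297\,\alpha_1(k)e_2e_1^\T-8.1485\,\alpha_2(k)e_4e_3^\T .
$$
Assumption~\ref{as:matched} holds, and $\epsilon=1$. Hence $r<2$ for any finite load variances and any correlation between the two loads. For the variances in Example~\ref{ex:dc}, we may take $\sigma^2=20$, which gives $r<1.91$. \hfill$\triangleright$
\end{example}

\section{Conclusion}\label{sec:con}
We determined the worst-case performance degradation ratio as a function of the bounds on the input matrix and on the full-information cost-to-go. Whenever it is finite, one explicit local controller guarantees it, regardless of the dependence among the parameters. We also found the sharp threshold for stabilizability with arbitrary actuators, and a sharp variance bound for matched i.i.d.\ variations. These bounds are exact over classes of plants and can still be conservative for an individual plant. The worst case under a bound on the second moment of $A(k)$ was identified only asymptotically, and its exact value at each $\epsilon$ remains open.

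\end{document}
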